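# Instance-Optimal High-Probability Bounds for Temporal Difference Learning with Unknown Mixing Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study policy evaluation with $d$ linear features from one trajectory, when the mixing time, the conditioning of the features and the number of observations are all unknown. We give a projection-free streaming temporal difference (TD) algorithm that costs $\tilde O(d)$ per transition. With high probability, its error is at most the Gaussian deviation bound for the covariance of the central limit theorem, with leading constant one, plus a remainder of order $t_{\rm mix}/n$ up to logarithms. The remainder in the underlying linear expansion, and the sample size from which it holds, are optimal up to logarithms jointly in the mixing time, discount, conditioning and confidence level. This answers two questions of Samsonov, Tiapkin, Naumov and Moulines (2024). The main tool is a cross-fitted selection rule that compares estimators at scale $1/n$ using a small sketch of the data.

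## 1 Introduction

TD learning (Sutton, 1988) is the standard way to evaluate a policy with $d$ linear features when only about $d$ operations can be spent on each transition. Its convergence goes back to Tsitsiklis and Van Roy (1997). Finite-sample guarantees usually come with tuning rules that involve two unknown quantities: the smallest eigenvalue $\lambda_{\min}$ of the design matrix $\Sigma_\varphi$, and the mixing time $t_{\rm mix}$.

Samsonov et al. (2024) obtained high-probability bounds with a step size free of $\lambda_{\min}$. For a single trajectory and discount factor $\gamma$, their Theorem 6 gives, with probability at least $1-3\delta$,

$$
\|\bar\theta_n-\theta_\star\|_{\Sigma_\varphi}\lesssim\frac{(1+\|\theta_\star\|_{\Sigma_\varphi})\sqrt{t_{\rm mix}}\,\log(n/\delta)}{(1-\gamma)\lambda_{\min}\sqrt n}+\text{initial error}.\tag{1}
$$

Their algorithm keeps one transition out of about $t_{\rm mix}\log(n/\delta)$. They ask whether the exact variance of the central limit theorem (CLT) can be retained without this loss of data, and whether knowledge of $t_{\rm mix}$ can be avoided.

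**Contributions.** We answer both questions with one algorithm.

- Let $\Sigma^{\rm opt}$ be the CLT covariance, let $L=\log(15\delta^{-1}\log n)$, and let $\sigma\le1+\|\theta_\star\|_{\Sigma_\varphi}^{1/2}$ be the noise scale defined in Section 2. For every $n\gtrsim t_{\rm mix}L\log n/((1-\gamma)\lambda_{\min})$, Theorem 5 gives, with probability at least $1-4\delta$,
$$
\|\hat\theta_n-\theta_\star\|_{\Sigma_\varphi}\le\sqrt{\frac{\operatorname{Tr}\Sigma^{\rm opt}}{n}}+\sqrt{\frac{2\|\Sigma^{\rm opt}\|\log(1/\delta)}{n}}+\frac{C\sigma\,t_{\rm mix}L\log^2n}{(1-\gamma)^{3/2}\lambda_{\min}\,n}.\tag{2}
$$
Even in the worst case, this improves (1) by a factor $\sqrt{\lambda_{\min}}$, up to logarithms.
- The algorithm is not told $t_{\rm mix}$, $\lambda_{\min}$, $\|\theta_\star\|$ or $n$. Its only parameter is a memory budget $B$. The same run satisfies (2) for each such pair $(n,\delta)$ with $B\ge8L$.
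- Theorems 4 and 6 give lower bounds for all estimators, including those that know the parameters. They match the worst-case rate, the sample-size threshold and the remainder of the linear expansion. Adaptation therefore costs at most logarithmic factors.

The algorithm combines several TD(0) recursions, and is not plain TD(0). Some change is needed: with a fixed step size, the averaged iterate in general has an inflated covariance (Mou et al., 2020) and is biased under Markov noise (Huo et al., 2023).

**Related works.** The closest results are the following.

- T. Li et al. (2023) attain the instance-optimal variance in expectation, up to a constant, by variance reduction. Mou et al. (2021), Durmus et al. (2025) and Levin et al. (2025) obtain covariance-dependent bounds for Markovian linear stochastic approximation (LSA). The admissible step or batch sizes in these works depend on mixing and conditioning.
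- Wu et al. (2025) use polynomially decaying steps and match the asymptotic variance with high probability, up to logarithmic factors. Their underlying concentration inequality has a remainder of order $n^{-3/4}$.
- Lee and Orabona (2026) prove a high-probability squared error of order $t_{\rm mix}^2/n$ for unprojected TD(0). Their step size uses $t_{\rm mix}$, and the variant that avoids it has constants doubly exponential in $t_{\rm mix}$. Dorfman and Levy (2022) and Y. Li et al. (2026) also avoid $t_{\rm mix}$, with bounds that do not recover the CLT covariance.
- The eigenvalue-free bounds of Kobeissi and Berthier (2026) and of Lee and Orabona (2026) are complementary to ours. They can be informative below our sample-size threshold, where (2) makes no claim.

Several ingredients are borrowed. Correcting a pilot estimate is Le Cam's (1956) one-step method, and is related to the recentering of Frostig et al. (2015) and Khamaru et al. (2021). Gaps between updates come from Nagaraj et al. (2020), and cross-fitting from Schick (1986). Dyadic covers are used for online adaptation by Daniely et al. (2015), and one-sided sketches of the TD system by Pan et al. (2017). The selection rule, and the jointly optimal adaptive guarantee that it yields, are the contribution of this paper.

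**Notations.** We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$, whose value may change from line to line. The symbol $\tilde O$ hides powers of $\log n$. Norms without a subscript are Euclidean or operator norms, $\|u\|_M^2=u^\top Mu$, and $\|X\|_{L^p}=\mathbb E^{1/p}\|X\|^p$. Intervals $(m,m']$ consist of integers.

## 2 General LSA results

Let $(Z_k)_{k\ge0}$ be a Markov chain with kernel $Q$, invariant law $\nu$, natural filtration $(\mathcal F_k)$ and arbitrary initial law. We observe $A_k=A(Z_k)\in\mathbb R^{d\times d}$ and $b_k=b(Z_k)\in\mathbb R^d$ for $k\ge1$. The goal is to solve $\bar A\theta_\star=\bar b$, where $\bar A=\nu(A)$ and $\bar b=\nu(b)$. Put $S=(\bar A+\bar A^\top)/2$ and

$$
\Delta(m)=\sup_{z,z',E}|Q^m(z,E)-Q^m(z',E)|,\qquad \ell_n=\min\{m\ge1:\Delta(m)\le1/n\}.
$$

For i.i.d. data, $\ell_n=1$.

**A1.** $\Delta(m)\to0$, $\sup_z\|A(z)\|\le2$ and $\sup_z\|b(z)\|\le1$.

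**A2.** $S\succeq a\mathrm I$ for some $a>0$, and $\nu(\|Au\|^2)\le2\|u\|_S^2$ for all $u\in\mathbb R^d$.

Define

$$
\sigma=1+\|\theta_\star\|_S,\qquad\varepsilon(z)=A(z)\theta_\star-b(z),\qquad\bar\varepsilon_J=\frac1{|J|}\sum_{k\in J}\varepsilon(Z_k).
$$

Let $\Sigma_\varepsilon=\lim_n n\operatorname{Cov}_\nu(\bar\varepsilon_{(0,n]})$. Our benchmark is the unobservable linear statistic

$$
\theta_n^{\rm lin}=\theta_\star-\bar A^{-1}\bar\varepsilon_{(0,n]},
$$

whose asymptotic covariance is $\bar A^{-1}\Sigma_\varepsilon\bar A^{-\top}$.

### 2.1 Corrected averages with a fixed window

Fix a window size $q\ge1$, an interval $I=(m,m+N]$ and right-hand sides $c=(c_k)$. Set $T=\max\{1,\lfloor N/(2q)\rfloor\}$ and $W_t=(m+(2t-1)q,\,m+2tq]$. Our building block is averaged minibatch LSA with step size $1/2$:

$$
x_0=0,\qquad x_t=x_{t-1}-\frac1{2q}\sum_{k\in W_t}(A_kx_{t-1}-c_k),\qquad \mathrm{SA}_q(I,c)=\frac1T\sum_{t=0}^{T-1}x_t.\tag{3}
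$$

For a dyadic interval $I=(i2^j,(i+1)2^j]$ with $i\ge1$, let $I^-$ and $I^+$ be its left and right neighbours of the same length. We compute a pilot on $I^-$, its residual on $I$, and a correction on $I^+$:

$$
\vartheta_I=\mathrm{SA}_q(I^-,b),\quad g_I=\sum_{k\in I}(A_k\vartheta_I-b_k),\quad y_I=\mathrm{SA}_q(I^+,g_I),\quad U_I=|I|\vartheta_I-y_I.\tag{4}
$$

In the definition of $y_I$, the right-hand side is constant: $c_k=g_I$.

For an interval $J$, let $\mathcal W(J)$ consist of the maximal dyadic intervals $I$ such that $I^-\cup I\cup I^+\subset J$. This is the Whitney decomposition of $J$. Set

$$
\theta_J^{(q)}=\frac1{|J|}\sum_{I\in\mathcal W(J)}U_I.\tag{5}
$$

This estimate depends only on the data in $J$. The inner recursions (3) skip observations, but every observation in $J$ except the first and the last enters exactly one residual $g_I$ in (5).

**Theorem 1.** *Assume A1 and A2. There is an absolute constant $C_0$ such that, for $n\ge3$, $p\ge4$, $q\ge C_0\ell_np$ and every nonempty interval $J\subset(0,n]$,*

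$$
\big\|\bar A(\theta_J^{(q)}-\theta_\star)+\bar\varepsilon_J\big\|_{L^p}\lesssim\frac{\sigma q\log n}{\sqrt a\,|J|}.
$$

*Proof sketch.* The residual $g_I$ has size $q\sigma a^{-1/2}(1+\sqrt{aT})$. The correction solves $\bar Ay=g_I$ with relative residual of order $(1+\sqrt{aT})^{-1}$. Each interval therefore contributes $q\sigma/\sqrt a$, whatever its length, and there are $O(\log n)$ intervals. The full proof is in Appendix A.3. $\square$

### 2.2 Adaptation to the mixing time

The right window is unknown, and a window that is too small may make (3) diverge. We run all dyadic windows and select among them. Ordinary validation is too coarse for this purpose, because a held-out residual has noise of order $n^{-1/2}$, as large as the leading term itself. We instead estimate the *remainder* in Theorem 1, using three parts of the data.

> **Algorithm 1 (cross-fitted LSA).** Draw $\Pi\in\mathbb R^{B\times d}$ with i.i.d. $\mathcal N(0,1/B)$ entries, independently of the data. The estimate at time $n\ge3$ is defined as follows, with indices $i$ taken modulo 3.
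>
> 1. Let $N$ be the largest power of two with $3N\le n$. Put $J_1=(0,N]$, $J_2=(N,2N]$, $J_3=(2N,n]$.
> 2. Put $\mathcal C_i=\{\theta^{(q)}_{J_i}:q\in\{1,2,4,\dots\},\ q\le n\}$ and $F_i(\theta)=|J_i|^{-1}\sum_{k\in J_i}(A_k\theta-b_k)$.
> 3. Choose a reference point $\zeta_i\in\arg\min_{\zeta\in\mathcal C_{i+1}}\|\Pi F_i(\zeta)\|$.
> 4. Choose $\check\theta_i\in\arg\min_{\theta\in\mathcal C_i}\|\Pi G_i(\theta,\zeta_i)\|$, where $G_i(\theta,\zeta)=F_{i+2}(\theta)-F_{i+2}(\zeta)+F_i(\zeta)$.
> 5. Output $\hat\theta_n=n^{-1}\sum_{i=1}^3|J_i|\check\theta_i$.

Steps 3 and 4 use the data only through the candidates and the partial sums of $\Pi A_k$ and $\Pi b_k$. Appendix B.3 gives a one-pass implementation that does not know $n$ in advance.

**Theorem 2.** *Assume A1 and A2. Let $n\ge3$, $\delta\in(0,1/4]$, $L=\log(15\delta^{-1}\log n)$ and $B\ge8L$. There is an absolute constant $C_1$ such that, if $n\ge C_1\ell_nL/a$, then with probability at least $1-\delta$,*

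$$
\|\bar A(\hat\theta_n-\theta_n^{\rm lin})\|\lesssim\frac{\sigma\ell_nL\log n}{\sqrt a\,n}.
$$

*Proof sketch.* In $G_i$, each empirical matrix acts on vectors computed from other parts of the data. Its error on such a vector is a relative error, however large the vector is. It follows that $G_i(\theta,\zeta_i)$ approximates $\bar A(\theta-\theta_\star)+\bar\varepsilon_{J_i}$ up to a relative error $1/2$ and an additive error $\tilde O(1/n)$. Step 4 therefore competes with the best window. The full proof is in Appendix A.4. $\square$

**Corollary 1.** *In the setting of Theorem 2, fix a matrix $M$ with $d$ columns and put $\Gamma=M\bar A^{-1}\Sigma_\varepsilon\bar A^{-\top}M^\top$. With probability at least $1-4\delta$,*

$$
\|M(\hat\theta_n-\theta_\star)\|\le\sqrt{\frac{\operatorname{Tr}\Gamma}n}+\sqrt{\frac{2\|\Gamma\|\log(1/\delta)}n}+C\|M\bar A^{-1}\|\frac{\sigma\ell_nL\log n}{\sqrt a\,n}.
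$$

The first two terms are the usual deviation bound for a $\mathcal N(0,\Gamma/n)$ vector. Replacing $\delta$ by $\delta/n^2$ and taking a union bound makes both results simultaneous over all $n$ that satisfy their conditions. The resulting upper limit on $n$ is exponential in $B$.

## 3 TD learning under i.i.d. noise

Consider a Markov decision process with discount $\gamma\in(0,1)$ and rewards $r(s,\mathsf a)\in[0,1]$. A fixed policy $\pi$ induces a state kernel $P_\pi$ with invariant law $\mu$. We approximate its value function by $\varphi(s)^\top\theta$ and write $\Sigma_\varphi=\mu(\varphi\varphi^\top)$. For a transition $z=(s,\mathsf a,s')$, set

$$
A(z)=\varphi(s)\{\varphi(s)-\gamma\varphi(s')\}^\top,\qquad b(z)=\varphi(s)r(s,\mathsf a).
$$

Let $\nu$ be the law of a transition under $\pi$ with $s\sim\mu$. Then $\theta_\star$ is the TD fixed point, (3) is minibatch TD(0), and $\|\theta-\theta_\star\|_{\Sigma_\varphi}$ is the $L^2(\mu)$ distance between the corresponding value functions. The CLT covariance in this norm is

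$$
\Sigma^{\rm opt}=\Sigma_\varphi^{1/2}\bar A^{-1}\Sigma_\varepsilon\bar A^{-\top}\Sigma_\varphi^{1/2}.
$$

**Table 1.** Leading terms of the squared error, with logarithmic factors omitted.

| Paper | Tuning uses | Markov data | High probability | Leading term |
|---|---|---|---|---|
| T. Li et al. (2023) | $\lambda_{\min}$, $t_{\rm mix}$ | yes | no | $C\operatorname{Tr}\Sigma^{\rm opt}/n$ |
| G. Li et al. (2023) | $\lambda_{\min}$ | no | yes | $\frac{1+\Vert\theta_\star\Vert_{\Sigma_\varphi}^2}{(1-\gamma)^2\lambda_{\min}n}$ |
| Samsonov et al. (2024) | $t_{\rm mix}$ | yes | yes | $\frac{t_{\rm mix}(1+\Vert\theta_\star\Vert_{\Sigma_\varphi}^2)}{(1-\gamma)^2\lambda_{\min}^2n}$ |
| Lee and Orabona (2026) | $t_{\rm mix}$ | yes | yes | $\frac{t_{\rm mix}^2(1+\Vert\theta_\star\Vert^2)}{(1-\gamma)^2\lambda_{\min}n}$ |
| This paper | neither | yes | yes | $\operatorname{Tr}\Sigma^{\rm opt}/n$ |

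**TD1.** The transitions $Z_k$ are i.i.d. with law $\nu$.

**TD2.** $\sup_s\|\varphi(s)\|\le1$ and $\lambda_{\min}=\lambda_{\min}(\Sigma_\varphi)>0$.

The next lemma collects standard estimates; compare Lakshminarayanan and Szepesvári (2018) and Liu and Olshevsky (2021).

**Lemma 1.** *Under TD2, the norm bounds of A1 hold, and A2 holds with $a=(1-\gamma)\lambda_{\min}$. Moreover,*

$$
\|\Sigma_\varphi^{1/2}\bar A^{-1}\|\le\frac1{(1-\gamma)\sqrt{\lambda_{\min}}},\qquad\sigma\le1+\|\theta_\star\|_{\Sigma_\varphi}^{1/2}\le1+\frac1{\sqrt{1-\gamma}}.
$$

**Theorem 3.** *Assume TD1 and TD2. Let $n,\delta,L,B$ be as in Theorem 2, with $n\ge C_1L/((1-\gamma)\lambda_{\min})$. Put*

$$
\mathsf R_n=\frac{\sigma L\log n}{(1-\gamma)^{3/2}\lambda_{\min}\,n}.
$$

*Then $\|\hat\theta_n-\theta_n^{\rm lin}\|_{\Sigma_\varphi}\lesssim\mathsf R_n$ with probability at least $1-\delta$. With probability at least $1-4\delta$,*

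$$
\|\hat\theta_n-\theta_\star\|_{\Sigma_\varphi}\le\sqrt{\frac{\operatorname{Tr}\Sigma^{\rm opt}}n}+\sqrt{\frac{2\|\Sigma^{\rm opt}\|\log(1/\delta)}n}+C\mathsf R_n.
$$

*In addition, $\operatorname{Tr}\Sigma^{\rm opt}\le2\sigma^2/((1-\gamma)^2\lambda_{\min})$.*

**Discussion and comparison.** Theorems 4 and 5 of Samsonov et al. (2024) involve a trade-off. With the universal step size, their variance term scales as $\lambda_{\min}^{-2}$. With a step size proportional to $\lambda_{\min}$, forgetting the initial error takes order $(1-\gamma)^{-2}\lambda_{\min}^{-2}$ observations. Theorem 3 has the exact variance and applies after $\tilde O((1-\gamma)^{-1}\lambda_{\min}^{-1}\log(1/\delta))$ observations. There is no initial-error term: every recursion starts at zero, and the cost of doing so is included in $\mathsf R_n$.

## 4 On optimality for the i.i.d. sampling scheme

The covariance $\Sigma^{\rm opt}$ is the local minimax benchmark (T. Li et al., 2023; Mou et al., 2021). The next theorem concerns the other quantities in Theorem 3.

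**Theorem 4.** *There are absolute constants $c,\delta_0>0$ with the following property. Let $\gamma\in(0,1)$, $\lambda\in(0,1/4]$, $\varsigma\in[1,(1-\gamma)^{-1/2}]$, $\delta\in(0,\delta_0]$ and $n\ge\log(1/\delta)/((1-\gamma)\lambda)$. There are two instances satisfying TD1 and TD2, with $d=1$, $\lambda_{\min}\in[\lambda,2\lambda]$ and $\sigma\le2\varsigma$, such that the following holds. For every possibly randomized estimator $\tilde\theta$ based on $Z_0,\dots,Z_n$, each of the events*

$$
\|\tilde\theta-\theta_\star\|_{\Sigma_\varphi}\ge\frac{c\,\varsigma}{1-\gamma}\sqrt{\frac{\log(1/\delta)}{\lambda n}},\qquad\|\tilde\theta-\theta_n^{\rm lin}\|_{\Sigma_\varphi}\ge\frac{c\,\varsigma\log(1/\delta)}{(1-\gamma)^{3/2}\lambda n}\tag{6}
$$

*has probability greater than $\delta$ on at least one of the two instances.*

The first bound matches the worst case of Theorem 3. At the smallest admissible $n$, it is of order $\|\theta_\star\|_{\Sigma_\varphi}$ on these instances, which is the error of returning zero. The sample-size threshold is therefore necessary, up to logarithms.

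The second bound shows that no estimator tracks $\theta_n^{\rm lin}$ more closely than $\mathsf R_n$, up to logarithms. It concerns the linear expansion. It does not exclude a smaller additive term in a deviation bound for an estimator that departs from $\theta_n^{\rm lin}$.

## 5 TD learning under Markov noise

**TD3.** The transitions $Z_k=(s_k,\mathsf a_k,s_{k+1})$ form one trajectory under $\pi$, with arbitrary initial law.

**TD4.** For some integer $t_{\rm mix}\ge1$ and all $k\ge0$, $\ \sup_{s,s',E}|P_\pi^k(s,E)-P_\pi^k(s',E)|\le4^{-\lfloor k/t_{\rm mix}\rfloor}$.

The algorithm is unchanged. The matrix $\Sigma^{\rm opt}$ now includes the autocovariances of the noise. The following theorem is our main result.

**Theorem 5.** *Assume TD2, TD3 and TD4. Let $n\ge3$, $\delta\in(0,1/4]$, $L=\log(15\delta^{-1}\log n)$ and $B\ge8L$. There is an absolute constant $C_2$ such that, if*

$$
n\ge\frac{C_2\,t_{\rm mix}L\log n}{(1-\gamma)\lambda_{\min}},\tag{7}
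$$

*then the output of Algorithm 1 satisfies*

$$
\|\hat\theta_n-\theta_n^{\rm lin}\|_{\Sigma_\varphi}\lesssim\frac{\sigma\,t_{\rm mix}L\log^2n}{(1-\gamma)^{3/2}\lambda_{\min}\,n}
$$

*with probability at least $1-\delta$, and it satisfies (2) with probability at least $1-4\delta$. In addition,*

$$
\operatorname{Tr}\Sigma^{\rm opt}\le\frac{18\sigma^2t_{\rm mix}}{(1-\gamma)^2\lambda_{\min}}.\tag{8}
$$

*The memory and the number of arithmetic operations per transition are both $O(d(B+\log^2n))$.*

**Corollary 2.** *In this setting, error at most $\eta$ with probability at least $1-4\delta$ is reached after*

$$
O\Big(\frac{\operatorname{Tr}\Sigma^{\rm opt}+\|\Sigma^{\rm opt}\|\log(1/\delta)}{\eta^2}\Big)+\tilde O\Big(\frac{t_{\rm mix}\log(1/\delta)}{(1-\gamma)\lambda_{\min}}\Big(1+\frac{\sigma}{\eta\sqrt{1-\gamma}}\Big)\Big)
$$

*transitions.*

This follows by imposing (7) and making each term of (2) at most $\eta/3$. The lower bounds also extend to trajectories.

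**Theorem 6.** *For every integer $\tau\ge1$, Theorem 4 holds for stationary instances satisfying TD2, TD3 and TD4 with $t_{\rm mix}=2\tau$, after $\log(1/\delta)$ is replaced by $\tau\log(1/\delta)$ in (6) and in the condition on $n$.*

**Discussion.** By (8), the worst-case $\eta^{-2}$ term in Corollary 2 improves on the one implied by (1) in two ways. The factor $\lambda_{\min}^{-2}$ becomes $\lambda_{\min}^{-1}$, and $1+\|\theta_\star\|_{\Sigma_\varphi}^2$ becomes $\sigma^2\lesssim1+\|\theta_\star\|_{\Sigma_\varphi}$. The term independent of $\eta$ gains a factor $1-\gamma$. When the noise is weakly correlated, $\Sigma^{\rm opt}$ carries no factor $t_{\rm mix}$, and mixing affects only the lower-order terms.

Condition (7) loses nothing in this comparison. When it fails, the first term of (1) is at least a constant times $1+\|\theta_\star\|_{\Sigma_\varphi}$.

## 6 Conclusion

A streaming TD method can attain the exact CLT covariance with high probability, from an essentially minimal sample size, without knowing the mixing time, the conditioning or the horizon. Two questions remain. Our upper and lower bounds differ by powers of $\log n$. The selection step also uses a random sketch; taking $\Pi=\mathrm I$ makes it deterministic, but costs $O(d^2)$. We do not know whether a deterministic method of cost $\tilde O(d)$ has the same guarantee.

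## References

- A. Daniely, A. Gonen, S. Shalev-Shwartz (2015). Strongly adaptive online learning. *ICML*.
- S. Dasgupta, A. Gupta (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms* 22.
- R. Dorfman, K. Y. Levy (2022). Adapting to mixing time in stochastic optimization with Markovian data. *ICML*.
- A. Durmus, E. Moulines, A. Naumov, S. Samsonov (2025). Finite-time high-probability bounds for Polyak–Ruppert averaged iterates of linear stochastic approximation. *Math. Oper. Res.*
- X. Fan, I. Grama, Q. Liu (2015). Exponential inequalities for martingales with applications. *Electron. J. Probab.* 20.
- R. Frostig, R. Ge, S. Kakade, A. Sidford (2015). Competing with the empirical risk minimizer in a single pass. arXiv:1412.6606.
- D. Huo, Y. Chen, Q. Xie (2023). Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. arXiv:2210.00953.
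- K. Khamaru, A. Pananjady, F. Ruan, M. Wainwright, M. Jordan (2021). Is temporal difference learning optimal? An instance-dependent analysis. arXiv:2003.07337.
- Z. Kobeissi, É. Berthier (2026). Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d. samples. arXiv:2606.05967.
- C. Lakshminarayanan, C. Szepesvári (2018). Linear stochastic approximation: how far does constant step-size and iterate averaging go? *AISTATS*.
- L. Le Cam (1956). On the asymptotic theory of estimation and testing hypotheses. *Proc. Third Berkeley Symposium*.
- W.-C. Lee, F. Orabona (2026). A single stepsize suffices for unprojected linear TD(0). arXiv:2606.24981.
- I. Levin, A. Naumov, S. Samsonov (2025). High-order error bounds for Markovian LSA with Richardson–Romberg extrapolation. arXiv:2508.05570.
- G. Li, W. Wu, Y. Chi, C. Ma, A. Rinaldo, Y. Wei (2023). High-probability sample complexities for policy evaluation with linear function approximation. arXiv:2305.19001.
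- T. Li, G. Lan, A. Pananjady (2023). Accelerated and instance-optimal policy evaluation with linear function approximation. arXiv:2112.13109.
- Y. Li, M. Schmidt, R. Babanezhad, S. Vaswani (2026). Towards parameter-free temporal difference learning. arXiv:2603.02577.
- R. Liu, A. Olshevsky (2021). Temporal difference learning as gradient splitting. *ICML*.
- W. Mou, C. J. Li, M. Wainwright, P. Bartlett, M. Jordan (2020). On linear stochastic approximation: fine-grained Polyak–Ruppert and non-asymptotic concentration. *COLT*.
- W. Mou, A. Pananjady, M. Wainwright, P. Bartlett (2021). Optimal and instance-dependent guarantees for Markovian linear stochastic approximation. arXiv:2112.12770.
- D. Nagaraj, X. Wu, G. Bresler, P. Jain, P. Netrapalli (2020). Least squares regression with Markovian data: fundamental limits and algorithms. *NeurIPS*.
- Y. Pan, E. Sadeqi Azer, M. White (2017). Effective sketching methods for value function approximation. *UAI*.
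- I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
- A. Rakhlin, K. Sridharan (2017). On equivalence of martingale tail bounds and deterministic regret inequalities. *COLT*.
- S. Samsonov, D. Tiapkin, A. Naumov, E. Moulines (2024). Improved high-probability bounds for the temporal difference learning algorithm via exponential stability. *COLT*; arXiv:2310.14286.
- A. Schick (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* 14.
- R. Sutton (1988). Learning to predict by the methods of temporal differences. *Machine Learning* 3.
- J. Tsitsiklis, B. Van Roy (1997). An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control* 42.
- W. Wu, Y. Wei, A. Rinaldo (2025). Uncertainty quantification for Markov chain induced martingales with application to temporal difference learning. arXiv:2502.13822.

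## Appendix A. Proofs of Section 2

Fix $n\ge3$. Write $\ell=\ell_n$, $\Lambda=\sigma/\sqrt a$, $\tilde A=A-\bar A$ and $\varepsilon_k=\varepsilon(Z_k)$. Recall that $\Delta$ is nonincreasing and submultiplicative.

Assumptions A1 and A2 give $a\le2$, $\|\theta_\star\|\le\Lambda$ and $1\le\sqrt2\Lambda$. They also give

$$
\|\bar Au\|^2+\nu(\|\tilde Au\|^2)\le2\|u\|_S^2,\quad\|\tilde A(z)u\|\le4\|u\|,\quad\nu(\|\varepsilon\|^2)\le2\sigma^2,\quad\|\varepsilon(z)\|\le4\Lambda.\tag{9}
$$

Since $a\|u\|^2\le\|u\|_S^2\le\|u\|\|\bar Au\|$, we also have

$$
a\|u\|\le\sqrt a\,\|u\|_S\le\|\bar Au\|.\tag{10}
$$

The initial law is arbitrary. By the Markov property, bounds proved for data after time $m$ therefore hold conditionally on $\mathcal F_m$, with $\mathcal F_m$-measurable vectors treated as constants.

### A.1 A moment inequality

We use Theorem 4.1 of Pinelis (1994) in the following form. If $(D_i)$ are martingale differences in a Hilbert space with respect to $(\mathcal G_i)$, and $p\ge2$, then

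$$
\Big\|\max_t\Big\|\sum_{i\le t}D_i\Big\|\Big\|_{L^p}\lesssim\sqrt p\,\Big\|\Big(\sum_i\mathbb E[\|D_i\|^2\mid\mathcal G_{i-1}]\Big)^{1/2}\Big\|_{L^p}+p\,\big\|\max_i\|D_i\|\big\|_{L^p}.\tag{11}
$$

**Lemma 2.** *Let $p\ge2$.*

*(i) Let $W_1,\dots,W_T$ be disjoint subintervals of $(\ell,n]$, in increasing order, each of length $q\ge\ell$. Let $f_t$ be random functions with values in a Euclidean space, and let $v_t,M_t$ be bounded random variables. Suppose that $f_t,v_t,M_t$ are $\mathcal F_{\min W_t-\ell}$-measurable, and that $\nu(f_t)=0$, $\nu(\|f_t\|^2)\le v_t^2$ and $\sup_z\|f_t(z)\|\le M_t$. Then*

$$
\Big\|\max_t\Big\|\sum_{s\le t}\sum_{k\in W_s}f_s(Z_k)\Big\|\Big\|_{L^p}\lesssim\sqrt{\ell pq}\,\Big\|\Big(\sum_tv_t^2\Big)^{1/2}\Big\|_{L^p}+\ell p\,\big\|\max_tM_t\big\|_{L^p}.
$$

*(ii) For a deterministic centered $f$ with such bounds $v,M$, and any interval $J\subset(0,n]$,*

$$
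\Big\|\sum_{k\in J}f(Z_k)\Big\|_{L^p}\lesssim\sqrt{\ell p|J|}\,v+\ell pM.
$$

*Proof.* (i) Put $M=\max_tM_t$. For $k\in W_t$, the bound $\Delta(\ell)\le1/n$ gives

$$
\|\mathbb E[f_t(Z_k)\mid\mathcal F_{k-\ell}]\|\le2M_t/n,\qquad\mathbb E[\|f_t(Z_k)\|^2\mid\mathcal F_{k-\ell}]\le v_t^2+M_t^2/n.
$$

The conditional means contribute at most $2M$ in total. After they are subtracted, the terms in each residue class modulo $\ell$ are martingale differences bounded by $2M$. A class meets each window in at most $2q/\ell$ indices, so its predictable variation is at most $(2q/\ell)\sum_tv_t^2+M^2$. Apply (11) and sum over the $\ell$ classes.

(ii) If $|J|\le2\ell$, use the triangle inequality. Otherwise, bound the first $\ell$ terms by $\ell M$ and apply (i) with $T=1$ to the rest. $\square$

### A.2 Stability of the inner recursion

The next proof is a self-bounding energy argument. Lee and Orabona (2026) use a related principle for decreasing steps.

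**Lemma 3.** *There is an absolute constant $C_0\ge1$ such that the following holds for $p\ge4$, $q\ge C_0\ell p$ and every interval $I\subset(0,n]$. Take either $c_k=b_k$, $\bar c=\bar b$ and $\beta=1$, or a constant $c_k=\bar c$ and $\beta=0$. For $u\in\mathbb R^d$, put*

$$
D=\|u\|+\sqrt T(\|u\|_S+\beta)+T\|\bar Au-\bar c\|.
$$

*Then $\bar x=\mathrm{SA}_q(I,c)$ satisfies*

$$
\Big\|\,\|\bar x-u\|+\sqrt T\|\bar x-u\|_S+T\|\bar A\bar x-\bar c\|\,\Big\|_{L^p}\lesssim D.
$$

*Proof.* If $T=1$, then $\bar x=0$, and the claim follows from $\|\bar c\|\le\|\bar Au-\bar c\|+2\|u\|$.

Let $T\ge2$, so that $W_T\subset I$. Put $e_t=x_t-u$, $w=\bar Au-\bar c$ and

$$
f_t(z)=\tilde A(z)x_{t-1}-\beta(b(z)-\bar b),\qquad\xi_t=\frac1q\sum_{k\in W_t}f_t(Z_k).
$$

Then $e_t=e_{t-1}-\frac12(\bar Ae_{t-1}+w+\xi_t)$. Using (9) and $\|x+y\|^2\le\frac32\|x\|^2+3\|y\|^2$, we obtain

$$
\|e_t\|^2+\tfrac14\|e_{t-1}\|_S^2\le\|e_{t-1}\|^2-\langle e_{t-1},w+\xi_t\rangle+\tfrac32\big(\|w\|^2+\|\xi_t\|^2\big).
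$$

Define $X^2=\max_{0\le t\le T}\|e_t\|^2+\sum_{t=0}^{T-1}\|e_t\|_S^2$. Summing the last inequality gives

$$
X^2\lesssim D^2+DX+\max_t\Big|\sum_{s\le t}\langle e_{s-1},\xi_s\rangle\Big|+\sum_t\|\xi_t\|^2.\tag{12}
$$

The gap of length $q$ before $W_t$ makes $x_{t-1}$ measurable with respect to $\mathcal F_{\min W_t-\ell}$. Lemma 2(i) therefore applies with $v_t=\sqrt2\|x_{t-1}\|_S+\beta$ and $M_t=4\|x_{t-1}\|+2\beta$. These satisfy

$$
\Big(\sum_tv_t^2\Big)^{1/2}+\max_tM_t\lesssim X+D.
$$

Put $\Xi=\|X\|_{L^p}+D$, which is finite by A1. We apply Lemma 2(i) to three families of functions:

- to $f_t$;
- to $f_t$ placed in the $t$-th block of $(\mathbb R^d)^T$;
- to $\langle e_{t-1},f_t\rangle$, with exponent $p/2$ and bounds $\|e_{t-1}\|v_t$ and $\|e_{t-1}\|M_t$.

Since $\ell p/q\le1/C_0$, these applications give

$$
\Big\|\sum_t\xi_t\Big\|_{L^p}+\Big\|\Big(\sum_t\|\xi_t\|^2\Big)^{1/2}\Big\|_{L^p}\lesssim\frac{\Xi}{\sqrt{C_0}},\qquad\Big\|\max_t\Big|\sum_{s\le t}\langle e_{s-1},\xi_s\rangle\Big|\Big\|_{L^{p/2}}\lesssim\frac{\Xi^2}{\sqrt{C_0}}.
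$$

Taking $L^{p/2}$ norms in (12) yields $\Xi^2\le C(D\Xi+C_0^{-1/2}\Xi^2)$, with $C$ independent of $C_0$. For $C_0\ge4C^2$, we conclude that $\Xi\lesssim D$.

By convexity, $\|\bar x-u\|+\sqrt T\|\bar x-u\|_S\le2X$. Summing the recursion gives $T(\bar A\bar x-\bar c)=2(e_0-e_T)-\sum_t\xi_t$, whose $L^p$ norm is $\lesssim\Xi$. $\square$

### A.3 Proof of Theorem 1

**One interval.** Fix $I\in\mathcal W(J)$. The intervals $I^-$, $I$ and $I^+$ have the same value of $T$, and $|I|\le4qT$. Put $e=\vartheta_I-\theta_\star$ and $\omega=1+\sqrt{aT}$. When $aT>1$, (10) implies

$$
\|u\|+\sqrt T\|u\|_S\le\frac{4T}\omega\|\bar Au\|\qquad\text{for all }u.\tag{13}
$$

Apply Lemma 3 on $I^-$ with $u=\theta_\star$, for which $D\le\Lambda\omega$. Using $\omega\le2$ if $aT\le1$, and (13) otherwise, we get

$$
T\|\bar Ae\|_{L^p}\lesssim\Lambda\omega,\qquad\big\|\,\|e\|+\sqrt T\|e\|_S\big\|_{L^p}\lesssim\Lambda.
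$$

The residual decomposes as

$$
g_I=|I|\bar Ae+\sum_{k\in I}\varepsilon_k+R_I,\qquad R_I=\sum_{k\in I}\tilde A(Z_k)e.
$$

Lemma 2(ii), applied conditionally on the data before $I$, and (9) give $\|R_I\|_{L^p}\lesssim q\Lambda$ and $\|\sum_{k\in I}\varepsilon_k\|_{L^p}\lesssim q\Lambda\omega$. Hence $\|g_I\|_{L^p}\lesssim q\Lambda\omega$.

Now apply Lemma 3 on $I^+$, conditionally on the earlier data. Take $u=0$ if $aT\le1$, and $u=\bar A^{-1}g_I$ otherwise. In both cases $D/T\le4\|g_I\|/\omega$, by (13) in the second. Thus $\|\bar Ay_I-g_I\|_{L^p}\lesssim q\Lambda$, and

$$
\Big\|\bar A(U_I-|I|\theta_\star)+\sum_{k\in I}\varepsilon_k\Big\|_{L^p}=\|g_I-\bar Ay_I-R_I\|_{L^p}\lesssim q\Lambda.\tag{14}
$$

**Summation.** Let $J=(m,m']$. Dyadic intervals are nested or disjoint, so $\mathcal W(J)$ partitions $J$ with its first and last points removed.

Let $I=(x,x+N]\in\mathcal W(J)$. Its dyadic parent, together with the parent's two neighbours, lies in $(x-3N,x+4N]$ but is not contained in $J$. Since $I^-\cup I^+\subset J$, it follows that

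$$
x\in[m+N,\,m+3N)\quad\text{or}\quad x\in(m'-4N,\,m'-2N].\tag{15}
$$

There are therefore at most four intervals of each length, and $O(\log n)$ in total.

Sum (14) over $\mathcal W(J)$. Each of the at most two remaining points contributes $\|\varepsilon_k-\bar b\|\lesssim\Lambda$. Dividing by $|J|$ completes the proof. $\square$

### A.4 Proof of Theorem 2

Let $p=\lceil2L\rceil\ge4$, and let $K=1+\lfloor\log_2n\rfloor\le3\log n$ be the number of windows. Let $q_\star$ be the smallest power of two that is at least $C_0\ell p$. For large $C_1$, we have $q_\star\le n$ and $\ell p\le an$. Note also that $|J_i|\ge n/6$. Write

$$
w(\theta)=\bar A(\theta-\theta_\star),\quad h_i(\theta)=w(\theta)+\bar\varepsilon_{J_i},\quad\tilde A_{(i)}=\frac1{|J_i|}\sum_{k\in J_i}\tilde A(Z_k),\quad\theta_i^\circ=\theta_{J_i}^{(q_\star)},
$$

and put $R=\Lambda\ell p\log n/n$ and $E=\sigma\sqrt{\ell p/n}$. Then

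$$
F_i(\theta)=h_i(\theta)+\tilde A_{(i)}(\theta-\theta_\star).\tag{16}
$$

**Step 1: a good event.** We claim that, with probability at least $1-\delta$, the following hold for all $i$.

- **(a)** $\|h_i(\theta_i^\circ)\|\lesssim R$ and $\|\bar\varepsilon_{J_i}\|\lesssim E$.
- **(b)** $\|\tilde A_{(i)}(\theta-\theta_\star)\|\le\rho\|w(\theta)\|$ for all $j\ne i$ and $\theta\in\mathcal C_j$, where $\rho=C\sqrt{\ell p/(an)}$.
- **(c)** $\frac12\|v\|\le\|\Pi v\|\le2\|v\|$ for every $v$ of the form $F_i(\zeta)$ or $G_i(\theta,\zeta)$, with $\theta\in\mathcal C_i$ and $\zeta\in\mathcal C_{i+1}$.

Each of the six bounds in (a) fails with probability at most $e^{-p}$. This follows from Markov's inequality with Theorem 1 or Lemma 2(ii), using $\Lambda\ell p/n\le E$.

For (b), fix $i$, $j$ and a window, and put $u=\theta-\theta_\star$. This vector is a function of the data in $J_j$. We show that, outside an event of probability $2e^{-p}$,

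$$
\Big\|\sum_{k\in J_i}\tilde A(Z_k)u\Big\|\lesssim\sqrt{\ell pn}\,\|u\|_S+\ell p\|u\|.\tag{17}
$$

If $J_j$ precedes $J_i$, apply Lemma 2(ii) and Markov's inequality conditionally on the data before $J_i$.

If $J_j$ follows $J_i$, delete the last $\ell p$ indices of $J_i$, at a cost of at most $4\ell p\|u\|$. Call the remaining interval $J'$; we may assume it is nonempty. Given $\mathcal F_{\max J'}$, the law of the data in $J_j$ is within total variation distance $\Delta(\ell p)\le n^{-p}\le e^{-p}$ of its unconditional law. The joint law of $(Z_k)_{k\in J'}$ and $u$ is therefore within $e^{-p}$ of the product of its marginals. Under the product law, Lemma 2(ii) and Markov's inequality apply for each fixed $u$. This proves (17), and (b) follows from (10).

For (c), condition on the data. For fixed $v\ne0$, the variable $B\|\Pi v\|^2/\|v\|^2$ is $\chi^2_B$. Its tail beyond $zB$, on either side of the mean, is at most $(ze^{1-z})^{B/2}$ (Dasgupta and Gupta, 2003). Taking $z=1/4$ and $z=4$ bounds the failure probability by $2e^{-B/4}\le2e^{-2L}$. There are at most $6K^2$ vectors.

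The total failure probability is at most $(6+12K+12K^2)e^{-2L}\le1.2\,\delta^2\le\delta$. From now on we work on the good event. We take $C_1$ large enough that $\rho\le1/2$, and note that $\rho E\lesssim R$.

**Step 2: the reference point.** For $\zeta\in\mathcal C_{i+1}$, (16), (a) and (b) give

$$
\|F_i(\zeta)-w(\zeta)\|\le\tfrac12\|w(\zeta)\|+CE.
$$

By (a), $\|w(\theta_{i+1}^\circ)\|\lesssim E+R$. By (c) and the choice of $\zeta_i$, $\|F_i(\zeta_i)\|\le4\|F_i(\theta_{i+1}^\circ)\|\lesssim E+R$. Therefore $\|w(\zeta_i)\|\lesssim E+R$.

**Step 3: the selected point.** For $\theta\in\mathcal C_i$, (16) gives

$$
G_i(\theta,\zeta_i)-h_i(\theta)=\tilde A_{(i+2)}(\theta-\theta_\star)+(\tilde A_{(i)}-\tilde A_{(i+2)})(\zeta_i-\theta_\star).
$$

Property (b) applies to all three products. Since $\|w(\theta)\|\le\|h_i(\theta)\|+CE$, we obtain

$$
\|G_i(\theta,\zeta_i)-h_i(\theta)\|\le\rho\|w(\theta)\|+2\rho\|w(\zeta_i)\|\le\tfrac12\|h_i(\theta)\|+CR.
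$$

Using (c), the choice of $\check\theta_i$, and (a),

$$
\|h_i(\check\theta_i)\|\le2\|G_i(\check\theta_i,\zeta_i)\|+2CR\le8\|G_i(\theta_i^\circ,\zeta_i)\|+2CR\lesssim R.
$$

Finally, $\bar A(\hat\theta_n-\theta_n^{\rm lin})=n^{-1}\sum_i|J_i|h_i(\check\theta_i)$. $\square$

### A.5 Proof of Corollary 1

We need a deviation bound for the linear term. We derive it from the Poisson equation, a pathwise inequality in the spirit of Rakhlin and Sridharan (2017), and an exponential martingale as in Fan et al. (2015).

**Lemma 4.** *Let $h$ be vector-valued, with $\nu(h)=0$, $\sup_z\|h(z)\|\le h_\infty$ and asymptotic covariance $\Gamma$. For $x\ge1$, with probability at least $1-3e^{-x}$,*

$$
\Big\|\sum_{k=1}^nh(Z_k)\Big\|\le\sqrt{n\operatorname{Tr}\Gamma}+\sqrt{2n\|\Gamma\|x}+C\ell h_\infty(x+\log n).
$$

*Proof.* We may assume $h_\infty>0$ and $N=\lfloor n/\ell\rfloor\ge2$. Put $\kappa=7\ell h_\infty$.

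**Martingale approximation.** The function $\hat h=\sum_{m\ge0}Q^mh$ is bounded by $2h_\infty\ell/(1-1/n)\le3\ell h_\infty$. The martingale differences $d_k=\hat h(Z_k)-Q\hat h(Z_{k-1})$ have stationary covariance $\Gamma$, and

$$
\sum_{k=m+1}^{m'}d_k=\sum_{k=m+1}^{m'}h(Z_k)+Q\hat h(Z_{m'})-Q\hat h(Z_m).
$$

Set $\mathcal G_i=\mathcal F_{i\ell}$, $D_i=\sum_{k=(i-1)\ell+1}^{i\ell}d_k$ and $Y_i=\sum_{s=2}^iD_s$, with $Y_0=Y_1=0$. Then $\|D_i\|\le\kappa$ and $\|\sum_{k=1}^nh(Z_k)-Y_N\|\le2\kappa$.

The stationary covariance of $D_i$ is $\ell\Gamma$, so $\operatorname{Tr}\Gamma\le\kappa^2$. Since $\Delta(\ell)\le1/n$, for $i\ge2$ and any $\mathcal G_{i-2}$-measurable $w$ with $\|w\|\le1$,

$$
\mathbb E[\|D_i\|^2\mid\mathcal G_{i-2}]\le\ell\operatorname{Tr}\Gamma+\frac{\kappa^2}n,\qquad\mathbb E[\langle w,D_i\rangle^2\mid\mathcal G_{i-2}]\le\ell\|\Gamma\|+\frac{\kappa^2}n.
$$

**Sums of squares.** Suppose that $X_i\in[0,\kappa^2]$ is $\mathcal G_i$-measurable and $\mathbb E[X_i\mid\mathcal G_{i-2}]\le\ell v+\kappa^2/n$ for $2\le i\le N$. Put $V=nv+\kappa^2$. Treat even and odd $i$ separately, use $e^y\le1+y+y^2$ on $[0,1]$, and combine by Cauchy–Schwarz. This gives

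$$
\mathbb Ee^{t\sum_iX_i}\le e^{V(t+2t^2\kappa^2)}\qquad\text{for }0<2t\kappa^2\le1.
$$

Chernoff's bound with $1/t=2\kappa^2+\kappa\sqrt{2V/x}$ shows that, with probability at least $1-e^{-x}$,

$$
\Big(\sum_iX_i\Big)^{1/2}\le\sqrt V+\kappa\sqrt{2x}\le\sqrt{nv}+3\kappa\sqrt x.\tag{18}
$$

**Reduction to a scalar martingale.** Let $R^2=\kappa^2+(\sqrt{n\operatorname{Tr}\Gamma}+3\kappa\sqrt x)^2$, and define

$$
\rho_i=\max\Big\{\kappa^2,\,R^2-\sum_{s=2}^i\|D_s\|^2\Big\},\quad H_i=\sqrt{\rho_i+\|Y_i\|^2},\quad w_i=\frac{Y_i}{H_i},\quad\chi_i=\langle w_{i-1},D_i\rangle.
$$

Work on the event that (18) holds for $X_i=\|D_i\|^2$ with $v=\operatorname{Tr}\Gamma$, and for $X_i=\langle w_{i-2},D_i\rangle^2$ with $v=\|\Gamma\|$. There the maximum defining $\rho_i$ equals its second entry, so $H_i^2=H_{i-1}^2+2H_{i-1}\chi_i$.

This identity gives $H_i\le H_{i-1}+\chi_i$, and hence

$$
\|Y_N\|\le R+\sum_{i=2}^N\chi_i.\tag{19}
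$$

It also gives $|H_i-H_{i-1}|\le2\|D_i\|$, and hence $\|w_i-w_{i-1}\|\le3\|D_i\|/H_{i-1}$. Consequently,

$$
\sum_i\|w_i-w_{i-1}\|^2\le9\sum_i\frac{\rho_{i-1}-\rho_i}{\rho_{i-1}}\le9\log\frac{R^2}{\kappa^2}\lesssim x+\log n.
$$

Writing $\chi_i=\langle w_{i-2},D_i\rangle+\langle w_{i-1}-w_{i-2},D_i\rangle$, we obtain

$$
\Big(\sum_i\chi_i^2\Big)^{1/2}\le W:=\sqrt{n\|\Gamma\|}+C\kappa\sqrt{x+\log n}.
$$

**The scalar martingale.** The $\chi_i$ are martingale differences bounded by $\kappa$. For $0<t\kappa<1$, the positive variable $\prod_i(1+t\chi_i)$ has mean one, and

$$
\log(1+t\chi_i)\ge t\chi_i-\frac{t^2\chi_i^2}{2(1-t\kappa)}.
$$

By Markov's inequality, outside a further event of probability $e^{-x}$,

$$
\sum_i\chi_i\le\frac{tW^2}{2(1-t\kappa)}+\frac xt.
$$

With $1/t=\kappa+W/\sqrt{2x}$, the right side equals $W\sqrt{2x}+\kappa x$. Substituting in (19) proves the lemma. $\square$

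For Corollary 1, apply Lemma 4 to $h=M\bar A^{-1}\varepsilon$, with $h_\infty=4\Lambda\|M\bar A^{-1}\|$ and $x=\log(1/\delta)$. Then add the bound of Theorem 2, multiplied by $\|M\bar A^{-1}\|$. $\square$

## Appendix B. Proofs for TD learning

### B.1 Proof of Lemma 1

The norm bounds follow directly from TD2. Fix $u$, and put $f=u^\top\varphi(s)$ and $f'=u^\top\varphi(s')$ under $\nu$. Both have second moment $\|u\|_{\Sigma_\varphi}^2$. Hence

$$
\|u\|_S^2=\mathbb E[f^2-\gamma ff']\ge(1-\gamma)\|u\|_{\Sigma_\varphi}^2,
$$

$$
\nu(\|Au\|^2)\le\mathbb E(f-\gamma f')^2=2\|u\|_S^2-(1-\gamma^2)\|u\|_{\Sigma_\varphi}^2.
$$

This proves A2. The first inequality and (10) give $\|u\|_{\Sigma_\varphi}\le\|\bar Au\|/\sqrt{a(1-\gamma)}$, which is the operator bound. The bounds on $\sigma$ follow from

$$
(1-\gamma)\|\theta_\star\|_{\Sigma_\varphi}^2\le\|\theta_\star\|_S^2=\theta_\star^\top\bar b\le\|\theta_\star\|_{\Sigma_\varphi}.\qquad\square
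$$

### B.2 Proofs of Theorems 3 and 5

Under TD1, $\ell_n=1$. Under TD3, $Z_0$ determines $s_1$, and $Z_m$ is drawn from $s_m$ by a fixed kernel. Thus TD4 gives $\Delta(m)\le4^{-\lfloor(m-1)/t_{\rm mix}\rfloor}$, so that

$$
\ell_n\le1+t_{\rm mix}\lceil\log_4n\rceil\lesssim t_{\rm mix}\log n.
$$

The error bounds now follow from Lemma 1, Theorem 2 and Corollary 1 with $M=\Sigma_\varphi^{1/2}$.

For the trace bounds, we use Ibragimov's covariance argument. If $\nu(h)=0$, Cauchy–Schwarz with respect to $|Q^m(z,\cdot)-\nu|$ gives

$$
\|Q^mh(z)\|^2\le2\Delta(m)\big\{Q^m(\|h\|^2)(z)+\nu(\|h\|^2)\big\}.
$$

Integrating yields $\nu(\|Q^mh\|^2)\le4\Delta(m)\nu(\|h\|^2)$. For the stationary chain, it follows that

$$
\frac1n\,\mathbb E_\nu\Big\|\sum_{k=1}^nh(Z_k)\Big\|^2\le\Big(1+4\sum_{m\ge1}\sqrt{\Delta(m)}\Big)\nu(\|h\|^2).\tag{20}
$$

The prefactor is $1$ under TD1, and at most $9t_{\rm mix}$ under TD3 and TD4. Take $h=\Sigma_\varphi^{1/2}\bar A^{-1}\varepsilon$, use (9) and Lemma 1, and let $n\to\infty$. The cost is bounded in the next subsection. $\square$

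### B.3 Streaming implementation

Let $k$ be the current time. For each window and each dyadic length, the interval containing $k$ carries at most one pilot recursion, one residual sum and one correction recursion. Each needs $O(d)$ memory. Each also needs $O(d)$ operations per transition, because $A_k$ has rank one.

All lengths of at least $k$ share the pilot recursion started at time zero. All windows $q\ge k$ have made no update and share one state. Thus $O(\log^2k)$ distinct processes are active, and new lengths and windows are created by copying.

A query at time $n\ge k$ uses the endpoints $0,N,2N,n$, where $N>k/6$ is a power of two. By (15), an already computed $U_I$ is needed only if the left end of $I$ is within $4|I|$ of one of the following times: $0$, $k$, or one of the at most three powers of two in $(k/6,k]$. So $O(1)$ vectors are stored for each length and window.

The partial sums of $\Pi A_j$ and $\Pi b_j$ are stored at those same times, and updating them costs $O(Bd)$. The total is $O(d(B+\log^2k))$ memory and operations per transition. Producing an estimate on request takes $O(d(B+\log k)\log k)$ further operations. $\square$

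## Appendix C. Proofs of Theorems 4 and 6

We prove both results together, taking $\tau=1$ for Theorem 4. Put $a=(1-\gamma)\lambda\le1/4$, $x=\log(1/\delta)$ and $\beta=\varsigma\sqrt a\le\sqrt\lambda$. By assumption, $n\ge\tau x/a$.

**The instances.** There is one action, and the state is $(u,v)\in\{0,1\}^2$. At each step, $v$ is replaced by a fresh fair bit. With probability $1/\tau$, $u$ is replaced by a fresh Bernoulli($\eta$) bit; otherwise it is kept. Then TD4 holds with $t_{\rm mix}=2\tau$. Set

$$
\varphi=\sqrt\lambda+(1-\sqrt\lambda)uv,\qquad r=\beta/\varphi\in[0,1],
$$

so that $b\equiv\beta$. In stationarity, $\Sigma_\varphi=\lambda+(1-\lambda)\eta/2$ and $\mathbb E(uv-u'v')^2=\frac\eta2\big(1+\frac{1-\eta}\tau\big)$. The identity $\bar A=(1-\gamma)\Sigma_\varphi+\frac\gamma2\mathbb E(\varphi(s)-\varphi(s'))^2$ then gives

$$
\bar A(\eta)=a+\frac{(1-\gamma)(1-\lambda)}2\,\eta+\frac{\gamma(1-\sqrt\lambda)^2}4\,\eta\Big(1+\frac{1-\eta}\tau\Big).
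$$

On $[0,1/2]$, the derivative of this function lies in $[1/16,1/2]$.

Put $h=\sqrt{\tau ax/(24n)}\le a$, $\eta_0=a$ and $\eta_1=a+h$. Let $\mathbb P_j$ be the law of the data for $\eta=\eta_j$, and let $\alpha_j=\bar A(\eta_j)$. Then

$$
a\le\alpha_0\le\alpha_1\le2a,\qquad\alpha_1-\alpha_0\ge h/16.
$$

On both instances, $\Sigma_\varphi\in[\lambda,2\lambda]$ and $\sigma=1+\beta/\sqrt{\alpha_j}\le2\varsigma$.

**Separation of the targets.** Write $\hat A=n^{-1}\sum_{k=1}^nA_k$. On instance $j$,

$$
\theta_{\star,j}=\frac\beta{\alpha_j},\qquad\theta_{n,j}^{\rm lin}=\beta\Big(\frac2{\alpha_j}-\frac{\hat A}{\alpha_j^2}\Big).
$$

In particular, $\|\theta_{\star,j}\|_{\Sigma_\varphi}$ is of order $\varsigma/\sqrt{1-\gamma}$, and

$$
\sqrt\lambda\,(\theta_{\star,0}-\theta_{\star,1})\gtrsim\frac{\sqrt\lambda\,\beta h}{a^2}\gtrsim\frac\varsigma{1-\gamma}\sqrt{\frac{\tau x}{\lambda n}}.\tag{21}
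$$

For the linear statistics, direct algebra gives

$$
\theta_{n,0}^{\rm lin}-\theta_{n,1}^{\rm lin}=\beta\,\frac{\alpha_1^2-\alpha_0^2}{\alpha_0^2\alpha_1^2}\Big(\frac{2\alpha_0\alpha_1}{\alpha_0+\alpha_1}-\hat A\Big),\qquad\frac{2\alpha_0\alpha_1}{\alpha_0+\alpha_1}\ge\alpha_0+\frac h{48}.
$$

On the event $\Omega_0=\{\hat A\le\alpha_0+h/96\}$, we therefore have

$$
\sqrt\lambda\,(\theta_{n,0}^{\rm lin}-\theta_{n,1}^{\rm lin})\gtrsim\frac{\sqrt\lambda\,\beta h^2}{a^3}\gtrsim\frac{\varsigma\tau x}{(1-\gamma)^{3/2}\lambda n}.\tag{22}
$$

By (20) and A2, $\operatorname{Var}_0(\hat A)\lesssim\tau a/n$. Chebyshev's inequality gives $\mathbb P_0(\Omega_0^c)\le C/x\le1/4$, provided $\delta_0$ is small enough.

**Indistinguishability.** Reveal all refresh times. Only the Bernoulli($\eta$) draws differ between the two instances. Their expected number is $1+(n+1)/\tau$ for a trajectory and $2(n+1)$ for i.i.d. transitions, which is at most $3n/\tau$ in both cases. Each draw contributes Kullback–Leibler divergence at most $h^2/(\eta_1(1-\eta_1))\le2h^2/a$. Hence

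$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le\frac{6nh^2}{\tau a}=\frac x4.
$$

Adding the estimator's random seed does not change this divergence.

Let $\mathcal E$ be an event with $\mathbb P_0(\mathcal E)\ge1/2$. Data processing gives $x/4\ge\frac12\log(1/\mathbb P_1(\mathcal E))-\log2$. For $\delta<1/16$, this implies

$$
\mathbb P_1(\mathcal E)\ge\sqrt\delta/4>\delta.\tag{23}
$$

**Conclusion.** Let $(t_0,t_1)$ be either pair of targets. Let $2\rho$ be the deterministic lower bound on $t_0-t_1$ that (21) or (22) provides on $\Omega_0$.

Suppose that $\mathbb P_0(|\tilde\theta-t_0|\ge\rho)\le\delta$. Then $\mathcal E=\Omega_0\cap\{|\tilde\theta-t_0|<\rho\}$ has $\mathbb P_0(\mathcal E)\ge1/2$. On $\mathcal E$ we have $|\tilde\theta-t_1|\ge\rho$, so (23) gives $\mathbb P_1(|\tilde\theta-t_1|\ge\rho)>\delta$. Since $\|\cdot\|_{\Sigma_\varphi}\ge\sqrt\lambda\,|\cdot|$ on both instances, Theorems 4 and 6 follow. $\square$
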